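\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal data access for estimation with subquadratic memory\\ in Gaussian-design regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression with $p$ isotropic Gaussian covariates, a Gaussian prior, $n\sim\alpha p$ observations and a known concave log-likelihood with bounded continuous second derivative. We determine the smallest asymptotic quadratic loss of a procedure that has $o(p^2)$ bits of memory and makes $\tau p$ accesses to the sample. The procedure is otherwise arbitrary, and may choose each access in view of what it has seen. The answer is the value of a sampling problem for a scalar martingale. It is approached, with $O(p\log p)$ bits, by corrections of Fisher scoring type that reread selected observations. In Gaussian linear regression the cyclic order is optimal. In nearly noiseless probit regression, with large $\alpha$ and slightly more than $n$ accesses, every data-independent order loses a factor of at least nearly four.
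\end{abstract}

\section{Introduction}

Stochastic gradient descent \cite{RM51} is attractive for estimation because it handles one observation at a time and stores little. In fixed dimension it can be made asymptotically efficient by averaging \cite{PJ92}, by preconditioning with the Fisher information \cite{A98} or, as proposed by Brouste and Esstafa \cite{BE23}, by a final Fisher scoring step in the manner of Le Cam \cite{LC56}. The first two methods read each observation once and the third reads it twice. All three have the same limit law. That theory therefore cannot say what a second reading is worth, nor which observations deserve one.

These questions become visible at first order in regression, the setting proposed for further work in \cite{BE23}, when the dimension $p$ is proportional to the sample size $n$. Two kinds of results are available there. Exact errors are known for particular classes of algorithms: on-line rules \cite{KC92,O96}, mini-batch procedures that retain posterior marginals \cite{MKTZ17}, and message passing with random updates \cite{CLO22}. The closest result is that of Celentano, Montanari and Wu \cite{CMW20,MW22}, who show that Bayes message passing is optimal among first order methods making a given number of products with the whole design matrix. For arbitrary algorithms with limited memory, lower bounds are known for streams read once or in repeated passes \cite{SSV19,DKS19,LTWY23,DH24,OAI26}, and they give orders of magnitude. Neither kind of result gives the best accuracy of a procedure that chooses which observation to read next, as margin-based methods do \cite{BEWB05}.

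In this paper we find that accuracy for an isotropic Gaussian design, a Gaussian prior and a known likelihood satisfying assumptions A.1 and A.2 below. These hold for linear, logistic and probit regression. The procedure is only required to keep $o(p^2)$ bits between two accesses and to make at most $\tau p$ accesses, with $\tau$ fixed. The optimal limiting loss is the value of a problem about a single observation: its score is revealed gradually as a martingale, and at each reading one must decide when to read it next.

The main difficulty is the lower bound. When the passes have a fixed order, blocks of observations remain independent given the parameter and the successive memory states, so their Fisher informations add, as in \cite{BHO20}. With free access this independence fails, and the blocks themselves depend on the data. We show that the informations still add approximately, and that the choice of a rereading can only exploit what was known of the observation at its previous reading. We borrow the grouping of inputs by reading times from the theory of branching programs \cite{BRS93,BJS01}, the energy argument of weak regularity lemmas \cite{FK99}, and the near normality of typical projections \cite{DF84}. The matching procedure combines generalized message passing \cite{Ra11} with the stored gradients of \cite{LSB12}.

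Section~\ref{sec:not} sets out the model, the procedures and the scalar problem. Section~\ref{sec:main} describes the corrections and states the main theorem. Section~\ref{sec:ex} compares free access with data-independent orders. The proofs are in the appendices.

\section{Notations}\label{sec:not}

The parameter $\vartheta$ has law $\mc N(0,I_p)$. Given $\vartheta$, the observations (or rows) $D_i=(x_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, are independent. The covariate $x_i$ has law $\mc N(0,I_p/p)$. Given $x_i$, the real response $Y_i$ has density $f(\cdot,z_i)$ with respect to a $\sigma$-finite measure $\mu$, where $z_i=\ip{x_i}{\vartheta}$. The matrix with rows $x_i$ is $X$. The function $f$ is known and fixed, $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$. The loss of an estimator is $|\widehat\vartheta-\vartheta|^2/p$. Primes on $\ell=\log f$ denote derivatives in $z$. We assume:

\begin{enumerate}
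\item[A.1] The function $f$ is positive and Borel, $\ell$ is twice continuously differentiable in $z$, and $\sup_{y,z}|\ell''(y,z)|<\infty$.
\end{enumerate}

Since $f(\cdot,z+t)$ integrates to one, A.1 gives $\int e^{t\ell'}f\,d\mu\le e^{Ct^2}$. The score is thus centered and uniformly sub-Gaussian, and $\int(\ell'^2+\ell'')f\,d\mu=0$.

\subsection{Procedures}

A \emph{procedure with budget $\tau$ and $m$ bits} has a state in $\{0,1\}^m$ and runs for at most $\tau p$ steps. At each step it chooses an index $i$ as a function of its state, reads $D_i$, and computes a new state from the old one and $D_i$. The estimator is a function of the last state. All these maps are arbitrary measurable maps. They may depend on $p$, on the step, and on an independent random seed that is not counted in the memory.

The procedure is \emph{blind} if its sequence of indices depends only on the seed. Cyclic passes, random reshuffling and sampling with replacement are blind.

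\subsection{Reading plans}

Let $B$ be a standard Brownian motion on $[0,1]$, let $Y$ have density $f(\cdot,B_1)$ given $B$, and let $U$ be an independent uniform variable. One should think of $B_1$ as $z_i$, and of $B_q$ as its prediction from an estimator of loss $1-q$. For $0\le q<1$ put $\mc F_q=\sigma(U,Y,(B_t)_{t\le q})$ and $f_q(y,\omega)=\Es f(y,\omega+B_1-B_q)$. The score at level $q$ is the continuous martingale
\begin{equation}\label{eq:sigma}
\sigma_q=\Es[\ell'(Y,B_1)\mid\mc F_q]=\partial_\omega\log f_q(Y,B_q)=\frac{\Es[B_1-B_q\mid\mc F_q]}{1-q}.
\end{equation}
Set
\[
F(q)=\Es\sigma_q^2,\qquad \gamma(q)=\frac q{1-q},\qquad \kappa=\alpha\,\Es\,\ell'(Y,B_1)^2 .
\]
The function $\alpha F$ is continuous, nondecreasing and at most $\kappa$. Let $q_*$ be the smallest root of $\alpha F=\gamma$. Our second assumption is that the two curves cross there.

\begin{enumerate}
\item[A.2] There are points $q$ arbitrarily close to $q_*$ with $\alpha F(q)<\gamma(q)$.
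\end{enumerate}

Under A.1, this holds for every $\alpha$ when $\ell''\le0$ (Lemma~\ref{lem:plans}).

A \emph{plan} consists of levels $0\le q_1\le\dots\le q_L<1$ and a random set $A\subset[L]$ of reading rounds such that
\begin{equation}\label{eq:pred}
\{A\cap[w]=a\}\in\mc F_{q_{\max a}}\quad(\emptyset\ne a\subset[w]),\qquad \{A\cap[w]=\emptyset\}\in\sigma(U).
\end{equation}
In words, each reading is scheduled at the previous one. The stored score after round $w$ is $u_w=\sigma_{q_t}$ with $t=\max(A\cap[w])$, or $u_w=0$ if there has been no reading. By \eqref{eq:pred}, $u_w$ is the conditional expectation of $\ell'(Y,B_1)$ given the information at the last reading, so $(u_w)$ is a martingale. Put
\[
\Gamma_w=\alpha\,\Es u_w^2,\qquad\Gamma_0=0 .
\]
The \emph{cost} of the plan is $\alpha\Es|A|$. The plan is \emph{admissible} if $\gamma(q_w)\le\Gamma_{w-1}$ for all $w\in[L]$, and \emph{blind} if $A$ is a function of $U$. Define
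\begin{equation}\label{eq:R}
\mc R(\tau)=\inf\Big\{\frac1{1+\Gamma_L}:\ L\ge1,\ \text{admissible plans of cost at most }\tau\Big\}.
\end{equation}

\section{Selective one-step corrections}\label{sec:main}

Call a plan \emph{reduced} if $\gamma(q_w)=\Gamma_{w-1}$ for all $w$ and if, after a reading in round $t$, the next round is drawn from a law that depends only on $(A\cap[t],Y,B_{q_t})$. Reduced plans suffice in \eqref{eq:R}, by Lemma~\ref{lem:plans}.

By \eqref{eq:sigma}, $\Es[u_w(B_1-B_{q_w})]=(1-q_w)\Es u_w^2$. The orthogonal projection of $\alpha u_w$ on the linear span of $B_{q_1},\dots,B_{q_w},B_1$ can therefore be written
\begin{equation}\label{eq:c}
\Gamma_wB_1-\sum_{t\le w}c_{wt}B_{q_t}.
\end{equation}

The procedure attached to a reduced plan starts from $\vartheta_0=0$. For each observation it keeps a score $u^{(i)}$, initially zero, and the round of its next reading, initially drawn from the law of $\min A$. In round $w$ it reads the observations that are due and sets
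\[
\omega_i=\ip{x_i}{\vartheta_{w-1}}-(1-q_w)u^{(i)},\qquad u^{(i)}\leftarrow\partial_\omega\log f_{q_w}(Y_i,\omega_i).
\]
The next reading is scheduled by the rule of the plan, with $(Y_i,\omega_i)$ in place of $(Y,B_{q_w})$. The sum $\sum_iu^{(i)}x_i$ is updated in $O(p)$ operations. The round ends with
\begin{equation}\label{eq:alg}
\vartheta_w=\frac1{1+\Gamma_w}\Big(\sum_{i=1}^nu^{(i)}x_i+\sum_{t\le w}c_{wt}\vartheta_{t-1}\Big).
\end{equation}
If every observation is read in round $w$, then \eqref{eq:c} equals $\Gamma_w(B_1-B_{q_w})$, and
\[
\vartheta_w=\vartheta_{w-1}+\frac1{1+\Gamma_w}\Big(\sum_{i=1}^nu^{(i)}x_i-\vartheta_{w-1}\Big).
\]
This is a Fisher scoring step on the log-posterior, with smoothed scores evaluated at leave-one-out predictions.

\begin{prop}\label{prop:up}
Assume A.1. For every reduced plan, the procedure \eqref{eq:alg}, discretized as in Appendix~\ref{app:up}, uses $O(p\log p)$ bits and $(\alpha\Es|A|+o_P(1))p$ accesses. Its loss converges in probability to $1/(1+\Gamma_L)$.
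\end{prop}

Our main result is that no other use of the accesses does better.

\begin{theorem}\label{thm:main}
Assume A.1 and A.2, and fix $\tau>0$.
\begin{enumerate}
\item[(i)] If $r<\mc R(\tau)$, every sequence of procedures with budget $\tau$ and $o(p^2)$ bits satisfies
\[
\Ps\big(|\widehat\vartheta-\vartheta|^2\le rp\big)\longrightarrow0 .
\]
\item[(ii)] If $r>\mc R(\tau)$, this probability tends to one for a sequence of procedures of the form \eqref{eq:alg} with budget $\tau$ and $O(p\log p)$ bits.
\end{enumerate}
Both statements hold for blind procedures when $\mc R$ is replaced by the infimum $\mc R_0$ over blind plans.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\begin{remark}
The value $\mc R(\tau)$ is also minimax on the sphere $|\vartheta|^2=p$. Generate the data from $\sqrt p\,\vartheta/|\vartheta|$ instead of $\vartheta$. By A.1, the Kullback divergence of the new law of $(\vartheta,D)$ from the old one is at most $C\Es(|\vartheta|-\sqrt p)^2=O(1)$. Events of vanishing probability therefore remain so, and (i) and (ii) hold for the uniform prior on the sphere. A random rotation of the covariates makes (ii) hold at every point of the sphere.
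\end{remark}

\begin{remark}\label{rem:fix}
By induction, admissible plans have $q_w\le q_*$ and $\Gamma_w\le\alpha F(q_w)\le\gamma(q_*)$. Hence $\mc R(\tau)\ge1-q_*$, the limiting loss of Bayes message passing. See \cite{BKMMZ19} for its relation to the unrestricted Bayes risk.
\end{remark}

\section{Examples}\label{sec:ex}

The first consequence identifies the best blind order, and a model in which looking at the data does not improve on it.

\begin{cor}\label{cor:blind}
Assume A.1 and $\ell''\le0$. Then $\mc R_0(\tau)=1/(1+\overline\Gamma(\tau))$, where
\begin{equation}\label{eq:delay}
\overline\Gamma(\tau)=\int_{(\tau-\alpha)^+}^{\tau}F\Big(\frac{\overline\Gamma(t)}{1+\overline\Gamma(t)}\Big)\,dt ,
\end{equation}
and this value is approached by reading the sample cyclically. In the linear model with Gaussian noise of variance $\varsigma^2>0$, one has $F(q)=1/(\varsigma^2+1-q)$ and $\mc R=\mc R_0$.
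\end{cor}

In that linear model, then, no importance sampling, greedy selection or reshuffling with $o(p^2)$ bits improves on the cyclic order at first order. Classification behaves differently. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\Psi=\frac{\varphi^2}{\Phi(1-\Phi)},\qquad c_*=\frac1{\sqrt{2\pi}}\int_\R\Psi .
\]

\begin{cor}\label{cor:probit}
Consider the probit model $f(y,z)=\Phi(\alpha^2yz)$, $y=\pm1$. Fix $\eps\in(0,1)$ and let $\tau=(1+\eps)\alpha$. As $\alpha\to\infty$,
\[
\mc R(\tau)\sim1-q_*\sim(c_*\alpha)^{-2},\qquad \liminf\frac{\mc R_0(\tau)}{\mc R(\tau)}\ge\frac4{(1+\eps)^2}.
\]
\end{cor}

The proofs are in Appendix~\ref{app:ex}. The factor four corresponds to the classical factor two between the on-line and batch generalization errors of the perceptron \cite{KC92,OH91}. Corollary~\ref{cor:probit} shows that, with about one access per observation, no blind procedure with subquadratic memory avoids it. A small number of well chosen rereadings removes it.

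\section{Conclusion}

For the models considered here, the trade-off between data accesses and accuracy under subquadratic memory is given exactly by \eqref{eq:R}. It is approached by repeated one-step corrections in which each observation schedules its own next reading.

The result is asymptotic, and its proof gives no rate of convergence. It uses the isotropic Gaussian design, the rotation-invariant prior and a budget linear in $p$. Other designs, sparse priors and an explicit optimal plan for logistic regression are not treated.

\appendix

\section{Properties of plans}

\begin{lemma}\label{lem:plans}
Assume A.1.
\begin{enumerate}
\item[(a)] If $\ell''\le0$, then $F$ is locally Lipschitz on $[0,1)$ and A.2 holds.
\item[(b)] Every admissible plan can be replaced by a reduced plan with the same cost and no smaller $\Gamma_L$.
\item[(c)] The function $\mc R$ is continuous.
\item[(d)] Assume A.2 and let $r\in(0,1)$. Suppose that for every $\eps>0$ some plan of cost at most $\tau$ satisfies
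\begin{equation}\label{eq:slack}
\gamma(q_w)\le\Gamma_{w-1}+\eps\quad(w\in[L]),\qquad\gamma(1-r)\le\Gamma_L+\eps .
\end{equation}
Then $\mc R(\tau)\le r$.
\end{enumerate}
Statements (b)--(d) also hold for blind plans and $\mc R_0$.
\end{lemma}

\begin{proof}
(a) Put $\psi_q=\partial^2_\omega\log f_q(Y,B_q)$. Convolution preserves log-concavity, so $\psi_q\le0$. The identity $(1-q)^2\psi_q=\mathrm{Var}(B_1\mid\mc F_q)-(1-q)$ gives $\psi_q\ge-1/(1-q)$. The information identity gives $F(q)=-\Es\psi_q$. By It\^o's formula, $\sigma$ has quadratic variation $\psi_q^2\,dq$. Hence $F'=\Es\psi_q^2\le F/(1-q)$, and $\alpha(1-q)F(q)-q$ is strictly decreasing.

(b) Keep $A$ and raise the levels successively until $\gamma(q_w)=\Gamma_{w-1}$. Condition \eqref{eq:pred} is preserved. No $\Gamma_w$ decreases, by Jensen's inequality, and the new levels are ordered because $\Gamma_w$ is nondecreasing in $w$. Next replace the decision made in round $t$ by a draw from its conditional law given $(A\cap[t],Y,B_{q_t})$. The process $(Y,B_q)$ is Markov for $(\mc F_q)$. By induction on $t$, the joint law of these variables and the decision, on $\{t\in A\}$, is unchanged. So are the cost and the $\Gamma_w$.

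(c) Stop a plan of cost at most $\tau+\delta$ when its cost reaches $\tau$, performing the last round with a suitable probability. The final score changes on an event of probability at most $\delta/\alpha$. Since $\Es u_L^4\le\Es\ell'(Y,B_1)^4$, the value $\Gamma_L$ drops by at most $C\sqrt\delta$.

(d) If $\alpha F(q)+\eps\le\gamma(q)$, induction in \eqref{eq:slack} gives $q_w\le q$ for all $w$, and then $1-r\le q$. By A.2, $1-r\le q_*$.

Fix $0<\bar q<1-r$. There are $\eta>0$ and $0=b_0<\dots<b_J=\bar q$ such that $\alpha F(b_j)\ge\gamma(b_{j+1})+\eta$ for $j<J$. Let the reference plan read surely at each of the levels $b_0,\dots,b_{J-1}$. Take a plan satisfying \eqref{eq:slack} with $\eps=\delta\eta$, and delete its rounds of level above $\bar q$. Merge the two lists of rounds by increasing level, beginning with the reference round $b_0$. Follow the reference plan with probability $\delta$, and the other plan otherwise.

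Consider a later round of level $q$, or the end with $q=\bar q$. At that point the reference plan has accumulated at least $\gamma(q)+\eta$ and the other at least $\gamma(q)-\eps$. The mixture is therefore admissible and has final value at least $\gamma(\bar q)$. Thus $\mc R(\tau+\delta\alpha J)\le1-\bar q$. Let $\delta\to0$, using (c), and then let $\bar q\to1-r$.

All these constructions preserve blindness.
\end{proof}

\section{Proof of Proposition~\ref{prop:up}}\label{app:up}

A finite family of vectors of $\R^n$, or of $\R^p$, is said to have a random vector as its \emph{limit} if the empirical law of its coordinates converges to the law of that vector, in probability for the quadratic Wasserstein distance. We write $P_V$ and $P_V^\perp$ for the orthogonal projections on $V$ and $V^\perp$.

\paragraph{Discretization.}
Suppose that a family has a limit, and let $g$ be a square integrable Borel function of this limit. There are finitely valued, almost surely continuous functions $g_j\to g$ in $L^2$, with values in the range of $g$ if this range is finite. Applying $g_{j(p)}$ coordinatewise, with $j(p)\to\infty$ slowly, appends $g$ to the limit. Scores and decisions are computed in this way, with at most $p$ possible values. Blind decisions need no approximation.

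Each new $\vartheta_w$ is rounded to a grid of mesh $1/p$ with an independent uniform shift. The running sum is held with precision $p^{-5}$, and the procedure aborts if a coordinate exceeds $p$ in absolute value. This takes $O(p\log p)$ bits. With probability tending to one, the rounded estimates coincide with those obtained from exact sums, which we now analyze. If $\Gamma_w=\Gamma_{w-1}$, then $u_w=u_{w-1}$ almost surely, and we leave the scores and the estimate unchanged in that round.

\paragraph{Limits.}
We use the Gaussian conditioning method of \cite{Bo14,BM11}. Let $u^w$ be the vector of scores after round $w$. Put $\omega^w=X\vartheta_{w-1}-(1-q_w)u^{w-1}$, for all rows whether read or not. Let $\Theta$ be standard normal, let $W$ be an independent Brownian motion, and set
\[
\Theta_w=\frac{\Gamma_w\Theta+W_{\Gamma_w}}{1+\Gamma_w}.
\]
A computation of covariances shows that $(\Theta,(\Theta_{t-1})_t)$ has the law of $(B_1,(B_{q_t})_t)$.

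We prove by induction that $(z,Y,(\omega^t),(u^t))$, together with the decisions, has the limit $(B_1,Y,(B_{q_t}),(u_t))$ of the plan, and that $(\vartheta,(\vartheta_t))$ has limit $(\Theta,(\Theta_t))$. At the start, $z=X\vartheta$ and $\omega^1=0$. Let $V$ and $H$ be the spans of the vectors already multiplied by $X$ and by $X^\top$. Given these products, $\vartheta$, $Y$ and the seed, the matrix $P_H^\perp XP_V^\perp$ has the law that it would have for an independent copy of $X$.

Suppose that the claim holds up to $\omega^w$, hence up to $u^w$. Let $\Delta=\Gamma_w-\Gamma_{w-1}$, which we may assume positive. The vector $h=u^w-u^{w-1}$ is asymptotically orthogonal to $H$. Up to $o_P(\sqrt p)$, the product $X^\top h$ is therefore $P_VX^\top h$ plus a fresh $\mc N(0,\Delta I_p)$ vector. Moreover
\[
\frac{\ip{X\vartheta}h}p\to\alpha\Es[B_1(u_w-u_{w-1})],\qquad
\frac{\ip{X\vartheta_{t-1}}h}p\to\alpha\Es[B_{q_t}(u_w-u_{w-1})]\quad(t\le w).
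\]
So the limit of $P_VX^\top h$ is the linear projection of $\alpha(u_w-u_{w-1})$, with $\Theta,\Theta_{t-1}$ in place of $B_1,B_{q_t}$. The projection of $u_{w-1}$ is unchanged by adding $B_{q_w}$ to the span, since the new bridge increment is independent of $u_{w-1}$. Hence $X^\top u^w$ has limit $W_{\Gamma_w}+\Gamma_w\Theta-\sum_tc_{wt}\Theta_{t-1}$, and $\vartheta_w$ has limit $\Theta_w$.

Now write $(1+\Gamma_w)\vartheta_w=(1+\Gamma_{w-1})\vartheta_{w-1}+\Delta\vartheta+e$. The vector $e$ has limit $W_{\Gamma_w}-W_{\Gamma_{w-1}}$ and is asymptotically orthogonal to $V$. For $t\le w$,
\[
\ip{u^t}{Xe}/n\to\one_{t=w}\,\Delta/\alpha=\Es[u_t(u_w-u_{w-1})].
\]
Up to $o_P(\sqrt p)$, the product $Xe$ is thus $h+\sqrt\Delta\,\zeta$ with $\zeta$ a fresh standard Gaussian vector. Therefore
\[
(1+\Gamma_w)\omega^{w+1}=(1+\Gamma_{w-1})\omega^w+\Delta z+\sqrt\Delta\,\zeta+o_P(\sqrt p).
\]
This is the recursion satisfied by $(B_{q_w})$ given $B_1$, which completes the induction. The number of accesses follows from the limit of the decisions. The loss tends to $\Es(\Theta_L-\Theta)^2=1/(1+\Gamma_L)$. \qed

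\section{Proof of Theorem~\ref{thm:main}}\label{app:low}

Part (ii) follows from Proposition~\ref{prop:up} and Lemma~\ref{lem:plans}(b),(c): use a plan of cost less than $\tau$, and abort if the budget is exhausted. Part (i) follows from Lemma~\ref{lem:plans}(d) and the next proposition.

\begin{prop}\label{prop:low}
Assume A.1 and let $r\in(0,1)$. Suppose that procedures with budget $\tau$ and $o(p^2)$ bits satisfy $\limsup\Ps(|\widehat\vartheta-\vartheta|^2\le rp)>0$. Then for every $\eps>0$ there is a plan of cost at most $\tau$ satisfying \eqref{eq:slack}. It can be taken blind if the procedures are blind.
\end{prop}

Fixing the seed, we may assume the procedures deterministic. Choose a nonprincipal ultrafilter along which the probability above has a positive limit. In this appendix, all limits in $p$ and all symbols $o$ and $o_P$ refer to this ultrafilter, and ``w.h.p.'' means with probability tending to one. Constants $C$ depend only on $f,\alpha,\tau$ unless stated otherwise.

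Put $s_i=\ell'(Y_i,z_i)$. For $I\subset[n]$, let $s_I$ be the vector $s$ set to zero outside $I$. Let $S_I=X^\top s_I$ and $S=S_{[n]}$. Second moment computations give
\[
|S|^2=\kappa p+o_P(p),\qquad|s|^2=\kappa p+o_P(p),\qquad\ip\vartheta S=o_P(p).
\]
W.h.p.\ $\|X\|\le C$ and $\sum_is_i^4\le Cp$, so that
\begin{equation}\label{eq:small}
|s_I|^2+|S_I|^2\le C\sqrt{|I|\,p}\qquad\text{for all }I\subset[n].
\end{equation}
We also use the restricted isometry property of Gaussian matrices. There are numbers $\delta_L\to0$ such that, for each $L$, w.h.p.
\begin{equation}\label{eq:rip}
\big||X^\top v|^2-|v|^2\big|\le\delta_L|v|^2\quad\text{for all $v$ with at most $\tau p/L+1$ nonzero entries.}
\end{equation}

\subsection{The known part of a vector}

Let $\mc G=\mc G_p$ be $\sigma$-fields generated by random elements of standard Borel spaces. A \emph{$\mc G$-list} is a $\mc G$-measurable family of vectors of deterministic size $e^{o(p)}$. We write $Z\perp\mc G$ if $\max_e|\ip eZ|=o_P(\sqrt p)$ for every $\mc G$-list in the unit ball. The unit ball of a subspace of dimension $o(p)$ has an $o(1)$-net of size $e^{o(p)}$, so such subspaces can be handled as lists.

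\begin{lemma}\label{lem:list}
\begin{enumerate}
\item[(a)] If $\Es|Z|^2=O(p)$, there is a $\mc G$-list containing $0$ whose point nearest to $Z$, denoted $\Pi_{\mc G}Z$, satisfies $Z-\Pi_{\mc G}Z\perp\mc G$.
\item[(b)] If $Z\perp\mc G$ and $\delta>0$, there is $\eta>0$ such that $\lim\Ps(\max_e|\ip eZ|>\delta\sqrt p)\le\delta$ for every $\mc G$-measurable family of at most $e^{\eta p}$ vectors of the unit ball.
\item[(c)] If $Z\perp\mc G$, and $Z$ is independent of $W$ given $\mc G$, then $Z\perp\sigma(\mc G,W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d_0$ be the infimum over lists of $\lim\Es\,\mathrm{dist}(Z,\text{list})^2/p$. For each $j$ choose a list of value at most $d_0+1/j$. In dimension $p$, use the list with the largest $j\le p$ that has size at most $e^{p/j}$ and value at most $d_0+2/j$ in that dimension. This $j$ tends to infinity along the ultrafilter, so the infimum is attained. Add $0$ to the list.

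Every minimizing list has the stated property. Otherwise, for some $\delta>0$, the residual would have inner product larger than $\delta\sqrt p$ with a member $e$ of some list in the unit ball, with probability larger than $\delta$. Adding to the minimizing list its translates by all the vectors $\delta\sqrt p\,e$ would lower the value by $\delta^3$.

(b) If this failed for every $\eta=1/j$, the same diagonal choice would produce a list contradicting $Z\perp\mc G$.

(c) Realize $W$ as a function of $\mc G$ and an independent uniform variable. A $\sigma(\mc G,W)$-list becomes a $\mc G$-list when this variable is fixed. It can be fixed without lowering the probability of a large inner product.
\end{proof}

\subsection{Decomposition of the score}

Fix $\eps>0$. The integers $K$ and $L$ will be chosen in terms of $\eps$, and $k$ is an arbitrary fixed integer. Split the steps into $L$ consecutive rounds of at most $\tau p/L+1$ steps, and add an empty round $L+1$. Split $[n]$ into $k$ deterministic \emph{groups} of size $n/k+O(1)$.

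Let $N_t$ be the set of rows read in round $t$, let $A_i=\{t:i\in N_t\}$, and let $N(a)=\bigcup_{t\in a}N_t$. Let $M_w$ record the indices read and the final state in each of the rounds $1,\dots,w$. It takes $e^{o(p^2)}$ values.

A \emph{pattern} is a set $a\subset[L+1]$ with $1\le|a|\le K$. For a group $G$ and a pattern $a\subset[w]$, the \emph{cell at stage $w$} is the random set
\[
Q=\{i\in G:A_i\cap[w]=a\}.
\]
The number of cells does not depend on $p$. With $t=\max a$ and $N=N(a)$, put
\[
\mc W_Q=\sigma(M_t,Q,D_{N\setminus Q}),\qquad\mc G_a=\sigma(M_t,D_N,\vartheta).
\]

\begin{lemma}\label{lem:markov}
Given $(\mc W_Q,\vartheta)$, the data $D_Q$ and $D_{N^c}$ are independent. The record $M_w$ is a function of $\mc W_Q$ and $D_{N^c}$. There is a $\mc W_Q$-measurable probability $\pi$ such that the law of $\vartheta$ given $(\mc W_Q,D_Q)$ is proportional to $\mc L_Q\,d\pi$, where
\[
\mc L_I(\vartheta)=\prod_{i\in I}\frac{f(Y_i,\ip{x_i}\vartheta)}{f(Y_i,0)} .
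\]
\end{lemma}

\begin{proof}
The indicator of $\{M_t=\mathsf M\}$ is a product over $j\le t$ of functions of $D_{N_j}$. The further condition $Q=I$ is checked by running rounds $t+1,\dots,w$, and rejecting as soon as a row of $I$ is requested. This uses only $D_{I^c}$, and it produces $M_w$.

For $j\in a$ we have $N_j\subset N$. For the other $j\le t$ we have $N_j\cap I=\emptyset$. Hence the indicator of $\{M_t=\mathsf M,Q=I\}$ is a function of $D_N$ times a function of $D_{I^c}$. The rows are independent given $\vartheta$, which gives the conditional independence. Integrating out $D_{N^c}$ gives the last claim.
\end{proof}

For $I\subset G$ define
\[
\Lambda(I)=(K+1)\log(L+2)\,|I|+(L+2)^{-K-1}|G| .
\]
Then $\Lambda(I)\ge|I|$, the ratio $\Lambda(I)/p$ is bounded away from zero, and $\sum_{I\subset G}e^{-\Lambda(I)}\le1$.

Set
\[
\hat s_Q=\Pi_{\sigma(\mc W_Q,D_Q)}\,s_Q,\qquad e_Q=\Pi_{\sigma(\mc W_Q,\vartheta)}\,X^\top(s_Q-\hat s_Q),\qquad\widetilde S_Q=X^\top\hat s_Q+e_Q .
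\]
We take the first list supported on $Q$, since restriction to $Q$ keeps it minimizing. All three vectors are functions of $(\mc W_Q,D_Q,\vartheta)$. Lemmas \ref{lem:list}(c) and~\ref{lem:markov} give
\begin{equation}\label{eq:perp}
S_Q-\widetilde S_Q\perp\sigma(M_w,D_{Q^c},\vartheta).
\end{equation}

\begin{lemma}\label{lem:err}
For every cell, $|e_Q|\le C\Lambda(Q)/\sqrt p+o_P(\sqrt p)$.
\end{lemma}

\begin{proof}
By Chernoff's bound and a union bound with weights $e^{-\Lambda(I)}$, w.h.p.\ $|s_I|^2+|z_I|^2\le C\Lambda(I)$ for all $I\subset G$. By A.1 we then have $\log\mc L_Q(\vartheta)\le C\Lambda(Q)$. For a fixed set $I$, $\Es[1/\mc L_I(\vartheta)]=1$. So Lemma~\ref{lem:markov} gives
\[
\Es\frac{e^{-\Lambda(Q)}}{\int\mc L_Q\,d\pi}=\Es\frac{e^{-\Lambda(Q)}}{\mc L_Q(\vartheta)}\le\sum_{I\subset G}e^{-\Lambda(I)}\le1 .
\]
Consequently there is a constant $C_1$ such that, w.h.p.,
\begin{equation}\label{eq:dens}
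\mc L_Q(\vartheta)\Big/\int\mc L_Q\,d\pi\le e^{C_1\Lambda(Q)} .
\end{equation}

Let $\nu$ be the law of a uniformly chosen member of the list defining $e_Q$, when $\vartheta$ is drawn from $\pi$. Let $X_Q$ be the matrix $X$ with the rows outside $Q$ set to zero, and let $C_2=4(C_1+3)$. Say that $v$ is \emph{aligned modulo $V$} if
\[
|X_QP_V^\perp v|^2>C_2\Lambda(Q)\,|P_V^\perp v|^2/p .
\]

Substitute a fixed value $(\mathsf M,I)$ for $(M_t,Q)$ in these definitions, without conditioning on it. Then $\nu$ is a function of $D_{N\setminus I}$, hence independent of $X_I$. Draw $v_1,\dots,v_d$ independently from $\nu$, and consider the event that each is aligned modulo the span of its predecessors. Orthonormal vectors have independent images under $X_I$, and
\[
\Ps\big(\chi^2_{|I|}>C_2\Lambda(I)\big)\le2^{|I|/2}e^{-C_2\Lambda(I)/4}\le e^{-(C_1+2)\Lambda(I)} .
\]
The event therefore has probability at most $e^{-(C_1+2)\Lambda(I)d}$.

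Suppose that the data are such that $\nu(\text{aligned modulo }V)>e^{-(C_1+1)\Lambda(I)}$ for every $V$ of dimension less than $d$. Then the event has conditional probability at least $e^{-(C_1+1)\Lambda(I)d}$. Such data thus have probability at most $e^{-\Lambda(I)d}$.

We can choose $d=o(p)$ so that the sum of these bounds over the $e^{o(p^2)}$ values $(\mathsf M,I)$ tends to zero. W.h.p.\ there is then a subspace $V$, selected measurably from $(\mc W_Q,D_Q)$, with $\dim V<d$ and $\nu(\text{aligned modulo }V)\le e^{-(C_1+1)\Lambda(Q)}$. The list has $e^{o(p)}$ members, so \eqref{eq:dens} shows that w.h.p.\ $e_Q$ is not aligned modulo $V$.

The vector $X_QP_Ve_Q$ lies in a $\sigma(\mc W_Q,D_Q)$-measurable subspace of dimension $o(p)$. Its inner product with $s_Q-\hat s_Q$ is therefore $o_P(p)$. Since $|s_Q-\hat s_Q|\le|s_Q|$,
\[
|e_Q|^2=\ip{X_Qe_Q}{s_Q-\hat s_Q}+o_P(p)\le\sqrt{C_2\Lambda(Q)/p}\;|e_Q|\,|s_Q|+o_P(p).
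\]
We conclude with $|s_Q|^2\le C\Lambda(Q)$.
\end{proof}

The information available in round $w\le L+1$ is measured by
\[
H_w=\max_{a:\ \max a=w}\ \frac1p\big|\Pi_{\mc G_a}S_{N(a)^c}\big|^2 ,
\]
where $a$ runs over patterns. This quantity does not depend on $k$, and it is at most $C$ w.h.p. Let $O_w$ be the union of the cells at stage $w$ whose pattern does not contain $w$.

\begin{lemma}\label{lem:add}
There are $K$, $L$ and a finite set $\mc V\subset\R$ with the following property. For every $k$ and $w$ there is a vector $g^w\in\mc V^n$ supported on $O_w$, whose restriction to each cell $Q\subset O_w$ belongs to a $\sigma(\mc W_Q,D_Q)$-list, such that w.h.p.
\[
H_w\le\eps+\frac1p\sum_{i=1}^n\big(2g_i^ws_i-(g_i^w)^2\big).
\]
Moreover, w.h.p.\ $|S_{N(a)^c}|^2\ge(\kappa-\eps)p$ for all patterns $a$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to an error that is w.h.p.\ at most $\delta p$, where $\delta$ can be made arbitrarily small, uniformly in $k$, by taking $K$ and then $L$ large. The last claim follows from \eqref{eq:small}, since $|N(a)|\le K(\tau p/L+1)$.

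Fix a pattern $a$ with $\max a=w$, and put $Z=\Pi_{\mc G_a}S_{N(a)^c}$. The set $N(a)^c$ consists of three parts: the set $I_0$ of rows unread at stage $w$, at most $\tau p/K$ rows read in more than $K$ rounds, and the union $O\subset O_w$ of the cells whose pattern is disjoint from $a$.

Given $(M_w,D_{I_0^c},\vartheta)$, the rows of $I_0$ are still independent with their original law. By Bernstein's inequality, $S_{I_0}\perp\sigma(M_w,D_{I_0^c},\vartheta)$. A second moment computation gives $|S_{I_0}|^2\approx|s_{I_0}|^2$. Subtracting this from $|S|^2\approx|s|^2$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:SO}
|S_O|^2\approx|s_O|^2 .
\end{equation}
Put $\widetilde S=\sum_{Q\subset O}\widetilde S_Q$. By \eqref{eq:small} and \eqref{eq:perp},
\[
|Z|^2\approx\ip Z{S_O}\approx\ip Z{\widetilde S}.
\]
Hence $|Z|^2\approx2\ip Z{\widetilde S}-|Z|^2\le|\widetilde S|^2$, and it remains to evaluate $|\widetilde S|^2$.

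Suppose that the patterns of $Q$ and $Q'$ are disjoint. Then $S_{Q'}$ and $\widetilde S_{Q'}$ are functions of $(M_w,D_{Q^c},\vartheta)$, and symmetrically. Two applications of \eqref{eq:perp} give
\begin{equation}\label{eq:far}
\ip{\widetilde S_Q}{\widetilde S_{Q'}}=\ip{S_Q}{S_{Q'}}+o_P(p).
\end{equation}

Write $Q\sim Q'$ if the patterns meet. For $\emptyset\ne b\subset[w]$, let $O(b)$ be the union of the cells of $O$ whose pattern contains $b$. Put $E_b=\sum_{Q\subset O(b)}e_Q$ and $\hat s=\sum_{Q\subset O_w}\hat s_Q$. By inclusion and exclusion,
\begin{equation}\label{eq:ie}
\sum_{Q\sim Q'}\ip{\widetilde S_Q}{\widetilde S_{Q'}}=\sum_{b\ne\emptyset}(-1)^{|b|+1}\big|X^\top\hat s_{O(b)}+E_b\big|^2 ,
\end{equation}
where the sum on the left is over ordered pairs of cells of $O$.

Each $O(b)$ is contained in one set $N_t$, and each cell lies in at most $2^K$ of the sets $O(b)$. There are at most $(L+2)^K$ patterns. It follows that
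\[
\max_b\sum_{Q\subset O(b)}\Lambda(Q)\le C_K\,\frac{p\log L}L,\qquad\sum_b\sum_{Q\subset O(b)}\Lambda(Q)\le C_K\,p\log L ,
\]
with $C_K$ independent of $L$ and $k$. Lemma~\ref{lem:err} then gives $\sum_b|E_b|^2\le C_Kp(\log L)^2/L+o_P(p)$. Also $\sum_b|\hat s_{O(b)}|^2\le C_Kp$ w.h.p. By \eqref{eq:rip} and the Cauchy--Schwarz inequality, the right side of \eqref{eq:ie} is
\[
\approx\sum_{b\ne\emptyset}(-1)^{|b|+1}|\hat s_{O(b)}|^2=|\hat s_O|^2 .
\]

The same argument gives $\sum_{Q\sim Q'}\ip{S_Q}{S_{Q'}}\approx|s_O|^2$. By \eqref{eq:SO}, the sum of \eqref{eq:far} over the remaining pairs is $\approx0$. Therefore
\[
|\widetilde S|^2\approx|\hat s_O|^2\le|\hat s|^2\approx|s_{O_w}|^2-|s_{O_w}-\hat s|^2 .
\]
Obtain $g^w$ from $\hat s$ by clipping each entry to $[-T,T]$ and rounding it to a multiple of $1/T$. Then $|s_i-g_i^w|\le|s_i-\hat s_i|+(|s_i|-T)^++1/T$. A large $T$ completes the proof.
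\end{proof}

\subsection{Integration by parts}

\begin{lemma}\label{lem:stein}
Consider a $\sigma(D)$-measurable family of $e^{o(p)}$ continuously differentiable maps $T:\R^p\to\R^p$. Suppose that their derivatives are uniformly bounded in operator norm on $\{\|X\|\le C\}$. Then
\[
\max_T\frac{|\ip{T(\vartheta)}{S-\vartheta}+\operatorname{div}T(\vartheta)|}{p+|T(\vartheta)|^2}=o_P(1).
\]
\end{lemma}

\begin{proof}
The log-density of $\vartheta$ given $D$ has gradient $S-\vartheta$, and its Hessian is bounded on $\{\|X\|\le C\}$. For small $|t|$, the map $\vartheta\mapsto\vartheta+tT(\vartheta)$ is a diffeomorphism. Change variables, and expand the log-density and the log-determinant. This gives, on $\{\|X\|\le C\}$,
\[
\Es\Big[\exp\Big(t\big(\ip T{S-\vartheta}+\operatorname{div}T\big)-C't^2(p+|T|^2)\Big)\,\Big|\,D\Big]\le1 ,
\]
where $C'$ also depends on the bound on the derivatives. Apply Markov's inequality at level $e^{t^2p}$, and take a union bound over the family and the sign of $t$. Then let $t\to0$.
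\end{proof}

There are multiples $\bar H_w\ge0$ of $\eps$ for which the event
\[
\Omega=\big\{|\widehat\vartheta-\vartheta|^2\le rp,\quad\bar H_w-\eps\le H_w\le\bar H_w\ \text{ for all }w\le L+1\big\}
\]
has positive limiting probability. Define the levels, and numbers $\beta_w\ge0$, by
\begin{equation}\label{eq:levels}
\gamma(q_w)=\min\Big(\kappa,\ \max_{t\le w}\bar H_t+2\eps\Big),\qquad\beta_w=\kappa-\gamma(q_w).
\end{equation}
None of these objects depends on $k$.

Apply Lemma~\ref{lem:stein} to $T(\vartheta)=\vartheta-\widehat\vartheta$. Take $a=\{L+1\}$, so that $N(a)=\emptyset$ and $\vartheta-\widehat\vartheta$ is $\mc G_a$-measurable. On $\Omega$,
\[
\ip{\vartheta-\widehat\vartheta}{\Pi_{\mc G_a}S-\vartheta}=-p+o_P(p),\qquad|\Pi_{\mc G_a}S-\vartheta|^2=|\Pi_{\mc G_a}S|^2+p+o_P(p).
\]
The Cauchy--Schwarz inequality gives $r(1+\bar H_{L+1})\ge1$, that is,
\begin{equation}\label{eq:vt}
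\gamma(1-r)\le\bar H_{L+1}.
\end{equation}

\subsection{The law of a typical observation}

Put $\xi_i=\ip{x_i}{S-s_ix_i}$. The vector $\xi$ has norm at most $2\|X\|^2|s|$. Consider the law of $(A_i,(g_i^w)_w,Y_i,z_i,\xi_i)$ under $\Ps(\cdot\mid\Omega)$, with $i$ uniform in $[n]$. These laws are tight, uniformly in $k$. Take their limit in $p$, and then a subsequential limit as $k\to\infty$. Denote the limiting vector by $(A,g,Y,z,\xi)$ and its law by $\overline\Ps$.

By the law of large numbers, $(Y,z)$ has the law of $(Y,B_1)$, and this marginal converges on every Borel set. Test functions may therefore contain factors that are only measurable in $(y,z)$, as one sees by approximating them in $L^1$. Uniform integrability allows the factor $\ell'(y,z)$.

Let $a\subset[L]$ be a pattern and $t=\max a$. Let $J$ be an event of one of the two forms
\begin{equation}\label{eq:J}
J_{a,b}=\{A\cap[t]=a,\ \min(A\setminus[t])=b\},\qquad\{A\cap[w]=a,\ g^w=j\}.
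\end{equation}
Here $b\in\{t+1,\dots,L\}\cup\{\infty\}$, $t<w\le L+1$ and $j\in\mc V$.

\begin{lemma}\label{lem:mix}
For $\mu$-almost every $y$, the measure $\overline\Ps(J\mid Y=y,z)\,\varphi(z)\,dz$ equals $m_J^y*\mc N(0,1-q_t)$ for a finite nonnegative measure $m_J^y$.
\end{lemma}

By Fourier transformation, $m_J^y$ is unique and depends measurably on $y$.

\begin{proof}
\emph{Step 1: dependence on $z$.}
Let $h(y,z,\xi)$ be the product of a Borel indicator in $y$ and a compactly supported $C^1$ function of $(z,\xi)$. The set of rows satisfying the conditions in $J$ belongs to a $\sigma(D)$-measurable family of $e^{o(p)}$ sets $I$. Apply Lemma~\ref{lem:stein} to the maps
\[
T_I(\vartheta)=\sum_{i\in I}h(Y_i,z_i,\xi_i)\,x_i ,
\]
where $z$ and $\xi$ are viewed as functions of $\vartheta$. They have bounded derivatives when $\|X\|\le C$.

The derivatives of $z_i$ and $\xi_i$ in the direction $x_i$ are $|x_i|^2$ and $\sum_{l\ne i}\ip{x_i}{x_l}^2\ell''(Y_l,z_l)$. By the law of large numbers given $(x_i,\vartheta)$, they converge in $L^1$ to $1$ and $-\kappa$. Also $\ip{x_i}{S-\vartheta}=|x_i|^2s_i+\xi_i-z_i$. Hence
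\[
\overline\Es\Big[\one_J\big(\partial_zh-\kappa\,\partial_\xi h+(\ell'(Y,z)+\xi-z)h\big)\Big]=0 .
\]
In the coordinates $z$ and $\zeta=\xi+\kappa z$, this is a first order linear equation in $z$, in the sense of distributions. Its solutions show that the law of $(Y,z,\zeta)$ restricted to $J$ has the form
\begin{equation}\label{eq:form}
f(y,z)\,e^{\zeta z-(1+\kappa)z^2/2}\,dz\,\rho^y(d\zeta)\,\mu(dy)
\end{equation}
for some nonnegative measures $\rho^y$.

\smallskip
\emph{Step 2: a Gaussian factor in $\xi$.}
Let $h:\R\to[-1,1]$ be Lipschitz with $h*\mc N(0,\beta_t)\le0$ everywhere, and let $\mc B\subset\R^2$ be a Borel set. We show that
\begin{equation}\label{eq:factor}
\overline\Es\big[\one_J\one_{\mc B}(Y,z)\,h(\xi)\big]\le0 .
\end{equation}
This is trivial if $\beta_t=0$, so assume $\beta_t>0$.

Fix $\delta\in(0,1/2)$ and a group $G$. Let $Q$ be the cell of $G$ with pattern $a$, at stage $t$ for the first form in \eqref{eq:J} and at stage $w$ for the second. Put $N=N(a)$ and $Z=S_{N^c}$. For $i\in Q$,
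\[
\xi_i=\ip{x_i}{S_{N\setminus\{i\}}}+\ip{x_i}Z .
\]
Let $o_i$ be the first term rounded to $p^{-1}\mathbb Z\cap[-p,p]$. W.h.p.\ the rounding errors are at most $1/p$. Let $I'$ be the set of $i\in Q$ with $(Y_i,z_i)\in\mc B$ and, for the second form, $g_i^w=j$. The vector $o$ is a function of $(\mc W_Q,D_Q,\vartheta)$, and $I'$ belongs to a family of $e^{o(p)}$ sets determined by these variables.

We order and mark the rows of $Q$. For the first form, order them by their next access after round $t$, with those never reread placed last in increasing order. Mark those whose next round is $b$. For the second form, use the increasing order and mark all rows. In both cases, each row index and its mark are determined by $\mc W_Q$, $D_{N^c}$ and the earlier rows of the order. We must bound the sum of $h(o_i+\ip{x_i}Z)$ over the marked rows of $I'$.

Substitute fixed values $(\mathsf M,I,I',o)$ for $(M_t,Q,I',o)$, again without conditioning on them. There are $e^{o(p^2)}$ choices. Let $\nu$ be the conditional law of $D_{N^c}$ given $(\mc W_Q,\vartheta)$, evaluated at these values and restricted to $\{|Z|^2\le Cp\}$. It is a function of $(D_{N\setminus I},\vartheta)$. The order, the marks and $Z$ are now functions of the variable $D_{N^c}$ over which $\nu$ integrates.

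Let $d=o(p)$. We define positive weights $W_l$ recursively, starting from $W_0=1$. For $P\subset I$ with $|P|=l$ and $i\in I\setminus P$, set
\[
\nu_{P,i}=W_l\,\one\{\text{the first $l$ rows form the set $P$, and the next is $i$}\}\,\nu .
\]
Let $V_{P,i}$ be spanned by $d$ leading eigenvectors of $\int ZZ^\top d\nu_{P,i}$, and put
\[
\psi_{P,i}(x)=\one\{i\in I',\ i\text{ marked}\}\,\one\big\{|P_{V_{P,i}}^\perp Z|^2\ge\beta_tp\big\}\,h(o_i+\ip xZ).
\]
Call $(P,i)$ \emph{exceptional} if $\int\psi_{P,i}(x_i)\,d\nu_{P,i}>\delta\int d\nu_{P,i}$. On the event defining $\nu_{P,i}$, set
\[
W_{l+1}=\begin{cases}W_l&\text{if $(P,i)$ is exceptional,}\\ W_l\,(1+\delta\psi_{P,i}(x_i))&\text{otherwise.}\end{cases}
\]
Summing over $(P,i)$ gives $\int W_{l+1}\,d\nu\le(1+\delta^2)\int W_l\,d\nu$. Hence
\begin{equation}\label{eq:W}
\int W_{|I|}\,d\nu\le e^{\delta^2|G|}.
\end{equation}

By induction, $\nu_{P,i}$ depends on $D_I$ only through $D_P$. Consider the average of $\psi_{P,i}(x)$ under the normalized measure $\nu_{P,i}$, with $x\sim\mc N(0,I_p/p)$ and its component in $V_{P,i}$ held fixed. This average has nonpositive mean, by the choice of $h$. The eigenvalues of the normalized second moment matrix outside $V_{P,i}$ are at most $Cp/d$. So the average is Lipschitz in the other component of $x$, with constant $\mathrm{Lip}(h)\sqrt{Cp/d}$. By Gaussian concentration, $(P,i)$ is exceptional with probability at most $e^{-cd}$ given $(\vartheta,D_{N\setminus I},D_P)$, where $c>0$ depends on $\delta$ and $h$ but not on $p$.

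Along any fixed ordering of $I$, more than $\delta|G|$ exceptional steps therefore occur with probability at most $2^ne^{-c\delta d|G|}$. Choose $d=o(p)$ large enough for a union bound over all orderings and all values $(\mathsf M,I,I',o)$. Then w.h.p.\ the actual order, with the actual values, has at most $\delta|G|$ exceptional steps.

By Lemma~\ref{lem:markov}, $\nu$ is also the restricted law of $D_{N^c}$ given $(\mc W_Q,D_Q,\vartheta)$. Markov's inequality in \eqref{eq:W}, with a union bound over the $e^{o(p)}$ candidates for $I'$, gives $\log W_{|Q|}\le\delta^2|G|+o_P(p)$. Since $\log(1+\delta\psi)\ge\delta\psi-\delta^2$ for $|\psi|\le1$, we obtain, along the actual order,
\begin{equation}\label{eq:psi}
\sum\psi_{P,i}(x_i)\le3\delta|G|+o_P(p).
\end{equation}

It remains to remove the second indicator in $\psi_{P,i}$. Given $\mc G_a$, each subspace that occurs is specified by $Q\subset G$, the candidate $I'$, the set $P\subset G$ and the index $i$. These subspaces thus belong to a $\mc G_a$-measurable family of at most $4^{|G|}e^{o(p)}$ subspaces of dimension $o(p)$. It matters here that $\nu_{P,i}$ is indexed by the set $P$ and not by its ordering.

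We have $|G|=n/k+O(1)$. By Lemma~\ref{lem:list}(b) applied to nets, there are numbers $\eta_k\to0$, not depending on $G$, such that all these subspaces satisfy
\[
|P_VZ|\le|\Pi_{\mc G_a}Z|+\eta_k\sqrt p
\]
outside an event of limiting probability at most $\eta_k$. On $\Omega$ and for large $k$, Lemma~\ref{lem:add} and \eqref{eq:levels} then give
\[
|P_V^\perp Z|^2\ge(\kappa-\bar H_t-2\eps)p\ge\beta_tp .
\]
Take expectations in \eqref{eq:psi} given $\Omega$, sum over the groups and divide by $n$. For large $k$, the limit in $p$ of the expectation corresponding to \eqref{eq:factor} is at most $3\delta+\eta_k/\lim\Ps(\Omega)$. Letting $k\to\infty$ and $\delta\to0$ proves \eqref{eq:factor}.

\smallskip
\emph{Step 3: conclusion.}
The laws $\pi*\mc N(0,\beta_t)$, with $\pi$ a probability on $\R$, form a convex and weakly closed set. By the Hahn--Banach theorem and separability, this set is defined by countably many inequalities $\int h\le0$ with $h$ as in Step 2. So \eqref{eq:factor} shows that the law of $\zeta$ given $J$ and $(Y,z)$ is almost surely of this form.

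Put $\mc M^y(z)=\int e^{\zeta z}\rho^y(d\zeta)$. For almost every $y$ it is finite almost everywhere, hence everywhere by convexity. If $\rho^y\ne0$, choose $z_0$ for which the law $e^{\zeta z_0}\rho^y(d\zeta)/\mc M^y(z_0)$ is of the form $\pi*\mc N(0,\beta_t)$. Then for all $z$,
\[
\mc M^y(z)=\mc M^y(z_0)\,e^{\beta_t(z-z_0)^2/2}\int e^{(z-z_0)\zeta}\,\pi(d\zeta).
\]
By \eqref{eq:form}, $\overline\Ps(J\mid y,z)\varphi(z)=e^{-(1+\kappa)z^2/2}\mc M^y(z)$. This is a nonnegative mixture of Gaussian densities of precision $1+\kappa-\beta_t=1/(1-q_t)$, and its total mass is at most one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}

Given $\vartheta$, a row read for the first time is independent of the past. Order the rows by first access, with the unread rows last, and apply the law of large numbers for martingales. It shows that $\min A$ is independent of $(Y,z)$ under $\overline\Ps$. Put $m^y_{\emptyset,b}=\overline\Ps(\min A=b)\,\delta_0$ and $m^y_{a,b}=m^y_{J_{a,b}}$, with the conventions $\max\emptyset=0$ and $q_0=0$.

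Let $a\subset[L]$ be a pattern, and put $t=\max a$, $a'=a\setminus\{t\}$ and $t'=\max a'$. The events $J_{a,b}$ partition $J_{a',t}$. Uniqueness of deconvolution gives
\begin{equation}\label{eq:flow}
\sum_bm^y_{a,b}=m^y_{a',t}*\mc N(0,q_t-q_{t'}).
\end{equation}

We now define a plan with the levels \eqref{eq:levels}. Its first reading has the law of $\min A$. After a reading in round $t$ with history $a$, it chooses $b$ as the next round with probability
\[
\frac{dm^Y_{a,b}}{d\sum_{b'}m^Y_{a,b'}}(B_{q_t}).
\]
It stops after $K+1$ readings. By \eqref{eq:flow} and induction, the law of $(Y,B_{q_t})$ in this plan, restricted to the event that the history is $a$ and the next round is $b$, equals
\begin{equation}\label{eq:law}
f_{q_t}(y,\omega)\,m^y_{a,b}(d\omega)\,\mu(dy).
\end{equation}
Its mass is $\overline\Ps(J_{a,b})$. The cost of the plan is therefore at most $\alpha\overline\Es|A|\le\tau$.

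Fix $w>t$, and let $J_j=\{A\cap[w]=a,\ g^w=j\}$. By uniqueness again, $\sum_jm^y_{J_j}=\sum_{b>w}m^y_{a,b}$. Lemma~\ref{lem:mix} gives
\begin{align*}
\overline\Es\big[\one_{A\cap[w]=a}\big(2g^w\ell'(Y,z)-(g^w)^2\big)\big]
&=\sum_{j\in\mc V}\iint\big(2j\,\partial_\omega\log f_{q_t}-j^2\big)f_{q_t}\,dm^y_{J_j}\,d\mu\\
&\le\sum_{b>w}\iint(\partial_\omega\log f_{q_t})^2f_{q_t}\,dm^y_{a,b}\,d\mu .
\end{align*}
By \eqref{eq:law}, the right side equals $\Es[\one_{A\cap[w]=a}\,u_{w-1}^2]$ in the plan. Sum over the patterns $a\subset[w-1]$, and take expectations given $\Omega$ in Lemma~\ref{lem:add}. This yields
\[
\bar H_w\le\Gamma_{w-1}+2\eps\qquad(w\le L+1).
\]
Since $\Gamma_w$ is nondecreasing, \eqref{eq:levels} and \eqref{eq:vt} give \eqref{eq:slack} with $4\eps$ in place of $\eps$.

If the procedures are blind, the sets $A_i$ are deterministic. Then $A$ is independent of $(Y,z)$ under $\overline\Ps$, so $m^y_{a,b}=\overline\Ps(J_{a,b})\,\mc N(0,q_t)$ and the plan is blind. \qed

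\section{Proofs of the corollaries}\label{app:ex}

\paragraph{Corollary~\ref{cor:blind}.}
By Lemma~\ref{lem:plans}(a) and Picard iteration from zero, \eqref{eq:delay} has a unique solution, and this solution is nondecreasing. For a blind plan,
\begin{equation}\label{eq:blindval}
\Gamma_w=\sum_{t\le w}\alpha\,\Ps\big(\max(A\cap[w])=t\big)F(q_t).
\end{equation}
Suppose that the plan is admissible, and put $\tau_w=\alpha\Es|A\cap[w]|$. We show by induction that $\Gamma_w\le\overline\Gamma(\tau_w)$. The weights in \eqref{eq:blindval} are at most $\tau_t-\tau_{t-1}$, and their sum is at most $\alpha$. By admissibility and the induction hypothesis, $F(q_t)$ is at most the integrand of \eqref{eq:delay} on $[\tau_{t-1},\tau_t]$. That integrand is nondecreasing, which proves the claim.

Conversely, split the sample into $j$ equal blocks and read one block per round, cyclically, with $\gamma(q_w)=\Gamma_{w-1}$. Then \eqref{eq:blindval} is the Euler scheme for \eqref{eq:delay} with step $\alpha/j$. It converges as $j\to\infty$, by Gronwall's lemma.

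In the linear model, $\sigma_q=(Y-B_q)/(\varsigma^2+1-q)$. Its increments are jointly Gaussian with $(Y,B)$, hence independent of the past of the filtration. By \eqref{eq:pred}, every plan therefore satisfies
\[
\Gamma_w-\Gamma_{w-1}=\alpha\,\Es\big[\one_{w\in A}\big(F(q_w)-F(q_{\max(A\cap[w-1])})\big)\big],
\]
where the subtracted term is zero at a first reading. Summing gives \eqref{eq:blindval} for all plans, so $\mc R=\mc R_0$. \qed

\paragraph{Corollary~\ref{cor:probit}.}
Here $-\alpha^4\le\ell''\le0$. With $d=1-q+\alpha^{-4}$ we have $f_q(y,\omega)=\Phi(y\omega/\sqrt d)$, so that
\begin{equation}\label{eq:probit}
\Es\big[\sigma_q^2\mid(B_t)_{t\le q}\big]=d^{-1}\Psi(B_q/\sqrt d).
\end{equation}
Bounding the density of $B_q$ by its maximum gives $F(q)\le c_*/\sqrt{q(1-q)}$. Using the monotonicity of $F$ for $q\le1/2$, we get
\[
F(q)\le c_*\big(\sqrt{\gamma(q)}+2\big)\qquad(0\le q<1).
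\]
It follows that $\gamma(q_*)\le(1+o(1))(c_*\alpha)^2$. Comparing \eqref{eq:delay} with the equation $y'=c_*(\sqrt y+2)$ gives
\[
\overline\Gamma(\tau)\le(1+o(1))(c_*\tau)^2/4 .
\]

Consider the following plan, with $L=\lceil\log\alpha\rceil$ and $\gamma(q_w)=\Gamma_{w-1}$. It reads in round $1$ with probability $\eps/2$, and surely in round $2$. It reads in all later rounds if $|B_{q_2}|\le\alpha^{-1/4}$, and in none of them otherwise. Then $\Gamma_1=\eps\alpha F(0)/2$, so $1-q_2$ is of order $1/\alpha$. The cost is $\alpha(1+\eps/2+O(L\alpha^{-1/4}))$, which is at most $\tau$ for large $\alpha$.

Uniformly for $q\in[q_2,q_*]$, we have $d\sim1/\gamma(q)$ and $d=O(1/\alpha)$. Given $B_q=x\sqrt d$ with $x$ fixed, the mean and standard deviation of $B_{q_2}$ are $O(\alpha^{-1/2})$. So the conditional probability of $|B_{q_2}|\le\alpha^{-1/4}$ tends to one. Fatou's lemma in \eqref{eq:probit} yields
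\[
\Gamma_w\ge(1-o(1))\,c_*\alpha\sqrt{\Gamma_{w-1}},\qquad\text{uniformly in }2\le w\le L .
\]
Since $2^{-L}\log\alpha\to0$, iteration gives $\Gamma_L\ge(1-o(1))(c_*\alpha)^2$. Remark~\ref{rem:fix} and Corollary~\ref{cor:blind} complete the proof. \qed

\end{document}
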